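\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{lmodern,amsmath,amssymb,mathtools,amsthm}
\usepackage{enumerate}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{condition}{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title[Mittag-Leffler stability with the optimal exponent]{Generalized Mittag-Leffler stability with the optimal exponent for Lipschitz Hilfer fractional impulsive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper proves a Lyapunov theorem for Hilfer fractional systems of order $0<\mu<1$ and arbitrary type, with a globally Lipschitz right-hand side, linearly bounded impulses and a lower bound that changes after every impulse. The hypothesis is a pointwise inequality for a convex Lyapunov function of growth $\|x\|^{a}$. Its gradient may be modified by any field whose Lipschitz constant is at most $\cos(\mu\pi/2)$ times the modulus of convexity. The resulting Mittag-Leffler estimate has exponent $1$ in place of $1/a$. The exponent and the constant $\cos(\mu\pi/2)$ are best possible, and for constant matrices the hypothesis is equivalent to Matignon's condition. Under this hypothesis, the impulses that give generalized Mittag-Leffler stability with exponent $1$ are characterized, and impulses of any bounded size are admissible if they are far enough apart. Instantaneous and non-instantaneous impulses are both covered.
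\end{abstract}
\maketitle

\section{Introduction}
The evolution of a process is often interrupted from outside. An interruption of negligible length, such as a collision, is described by an instantaneous impulse. One that takes time, such as the absorption of a dose, is described by the non-instantaneous impulses of Hern\'andez and O'Regan \cite{HO}. If the process has memory between the interruptions, a convenient model is the derivative of Hilfer \cite{Hilfer}. It has an order $\mu$ and a type $\nu$, and it connects the Riemann-Liouville derivative ($\nu=0$) with the Caputo derivative ($\nu=1$).

Stability of such systems is measured by Mittag-Leffler functions, following Li \textit{et al}.\ \cite{LCP}. Impulsive Caputo systems were treated by Stamova \cite{Stamova} and Agarwal \textit{et al}.\ \cite{AHO}, and Lipschitz stability of impulsive Riemann-Liouville systems by Bohner and Hristova \cite{BH}. For Hilfer systems ${}_{t_i}D^{\mu,\nu}_tx=g(t,x)$, Raghavan \textit{et al}.\ \cite[Theorem 5.1]{RSZ} take a smooth function $V\ge\alpha_1\|x\|^a$ that satisfies a fractional differential inequality along all solutions. They bound $\|x(t)\|$ by a product of Mittag-Leffler factors raised to the power $1/a$.

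For Caputo systems without impulses, Tuan and Trinh \cite{TT}, Gomoyunov \cite{Gom} and Cong \textit{et al}.\ \cite{CTT} showed that the differential inequality can be checked pointwise when $V$ is convex. Shi and Zhou \cite{SZ} recently proved asymptotic stability under general class-$\mathcal K$ bounds. The stability proofs compare $V$ with the solution of a scalar equation, so a $V$ of quadratic growth gives the exponent $1/2$. The exponent $1$ is known in special cases. It follows for powers of a norm from inequalities of the kind proved by Vergara and Zacher \cite{VZ}. It holds near a linearly stable equilibrium of an autonomous system \cite{CTT}, and Khalid \cite{Khalid} obtained it for scalar dissipative Caputo equations with memory reset.

The approach of \cite{RSZ} thus meets three difficulties. For $\nu=1$ the exponent $1/a$ is not the expected one. For $\nu<1$ an estimate with this exponent cannot hold, because of the singularity at the lower bound (Remark \ref{rem:exponent}). Finally, even for $\nu=1$ the hypothesis forces the ordinary equation with the same, frozen, right-hand side to be stable. It therefore misses the eigenvalues with $\mu\pi/2<|\arg z|\le\pi/2$, which are stable by Matignon's theorem \cite{Mat}.

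The present work removes these difficulties for globally Lipschitz $g$ and linearly bounded impulses. The Lyapunov inequality is replaced by
\begin{align*}
\mathcal DV(t,x)+\langle\nabla V(t,x)+N(x),g(t,x)\rangle\le-\alpha_3\|x\|^a .
\end{align*}
Here $0\le V\le\alpha_2\|x\|^a$ is convex in $x$ with modulus $m\geq0$, and $\mathcal D$ is a forward fractional derivative in $t$ at frozen $x$. The field $N$ vanishes at $0$, has Lipschitz constant at most $m\cos(\mu\pi/2)$, and need not be a gradient. From this inequality Theorem \ref{thm:main} derives, for every type, a global estimate with exponent $1$, a dwell-time criterion, and a necessary and sufficient condition on the impulses. Theorem \ref{thm:caputo} keeps the hypotheses of \cite{RSZ} with $\nu=1$ and raises the exponent from $1/a$ to $1$. It does so globally if $g$ is linear or $V=V(x)$ is convex, and on bounded sets if $g$ is differentiable at the origin uniformly in time.

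The main tool is Theorem \ref{thm:gain}, which turns a single integral estimate into the pointwise Mittag-Leffler estimate. It is in the spirit of Datko's theorem \cite{Datko}, of Jaffard's theorem on inverses of matrices with polynomial decay \cite{Jaffard}, and of Sun's nonlinear version of the latter for monotone maps \cite{Sun}. The use of convexity in the integral estimate follows the multiplier idea of Zames and Falb \cite{ZF}. For linear systems, rotated multipliers underlie the matrix inequalities of Sabatier \textit{et al}.\ \cite{SMF}, and $N$ is a nonlinear counterpart of them.

Section 2 collects the properties of the kernels. Section 3 describes the mild solutions and proves the pointwise estimate. Section 4 contains the definitions and the Lyapunov lemmas. Sections 5 and 6 treat non-instantaneous and instantaneous impulses, respectively.

\section{Essential notions}
Throughout, $0<\mu<1$, $0\le\nu\le1$ and $\lambda=\mu+\nu-\mu\nu\in[\mu,1]$. The space $\R^n$ carries an arbitrary inner product, with norm $\|\cdot\|$. For a function $x$, the symbol $|x|$ denotes $t\mapsto\|x(t)\|$, and $\|x\|_q$ is its $L^q$ norm. Functions on $(\tau,\sigma)$ are extended by zero to the left of $\tau$. With $k_\delta(t)=t^{\delta-1}/\Gamma(\delta)$, the fractional integral and the Hilfer derivative are
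\begin{align*}
{}_\tau I_t^\delta f=k_\delta*f,\qquad {}_\tau D_t^{\mu,\nu}={}_\tau I_t^{\nu(1-\mu)}\,\frac{d}{dt}\,{}_\tau I_t^{1-\lambda}.
\end{align*}
If $x$ is Lipschitz on $(-\infty,\sigma]$ and vanishes for $t\le\tau$, then $x={}_\tau I_t^\mu D^\mu x$, where the Riemann-Liouville derivative is given by Marchaud's formula \cite[Sec.~13]{SKM},
\begin{align}\label{marchaud}
D^\mu x(t)=c_\mu\int_0^\infty\frac{x(t)-x(t-s)}{s^{1+\mu}}\,ds,\qquad c_\mu=\frac{\mu}{\Gamma(1-\mu)}.
\end{align}
Here $c_\mu\int_0^\infty(1-e^{-zs})s^{-1-\mu}ds=z^\mu$ for $\Re z\ge0$.

Let $E_{\mu,\lambda}(z)=\sum_{k\ge0}z^k/\Gamma(\mu k+\lambda)$ and $E_\mu=E_{\mu,1}$. For $\gamma>0$ put
\begin{gather*}
\Phi(z)=\Gamma(\lambda)E_{\mu,\lambda}(-z),\qquad e_\gamma(t)=t^{\lambda-1}E_{\mu,\lambda}(-\gamma t^\mu)=k_\lambda(t)\Phi(\gamma t^\mu),\\
r_\gamma(t)=t^{\mu-1}E_{\mu,\mu}(-\gamma t^\mu),\qquad r=r_1,\qquad w(t)=(1+t)^{-1-\mu}.
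\end{gather*}
Thus $r_\gamma$ is $e_\gamma$ for $\nu=0$. The function $\Phi$ is completely monotone \cite{Schneider}, with $\Phi(0)=1$ and $\Phi'(0)<0$. By \cite[Theorem 1.4]{Pod}, $z^d\Phi(z)$ has a finite positive limit as $z\to\infty$, where $d=1$ for $\nu>0$ and $d=2$ for $\nu=0$. Also $\gamma\int_t^\infty r_\gamma=E_\mu(-\gamma t^\mu)$, so $r$ is a probability density. For $\omega>0$ and $x,f\in L^1(\tau,\sigma)$, the variation of constants formula states that
\begin{align}\label{voc}
x=x_0(t-\tau)^{\lambda-1}+k_\mu*f\iff x=\Gamma(\lambda)x_0e_\omega(t-\tau)+r_\omega*(\omega x+f).
\end{align}

\begin{lemma}\label{lem:kernel}
The following statements hold.
\begin{enumerate}[\rm(1)]
\item There are $c_1,c_2>0$ with $(1+c_2z)^{-d}\le\Phi(z)\le(1+c_1z)^{-d}$ for $z\ge0$. In particular, for each $\gamma>0$, the ratios $e_\gamma/e_1$ and $r_\gamma/r$ lie between positive constants, and $\Phi(\gamma z)\le\exp(-c\min\{z,1\})$ with $c=\log(1+c_1\gamma)$.
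\item There is $C$ such that $r*e_1\le Ce_1$, $r*r\le Cr$, $w\le Cr$ and $r*w\le Cw$. For $\ell=\lceil1/\mu\rceil$, the convolution power $r^{*\ell}$ is at most $Cw$.
\item Given $C_1,c_0>0$, there are $\gamma>0$ and $Z\ge1$ such that
\begin{align*}
C_1\Phi(z)\le\Phi(\gamma z)\enspace(z\ge Z),\qquad e^{-c_0\min\{z,1\}}\le\Phi(\gamma z)\enspace(0\le z\le Z).
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The function $(\Phi(z)^{-1/d}-1)/z$ is continuous and positive on $(0,\infty)$, with finite positive limits at both ends.

(2) By \eqref{voc}, $e_{1/2}=e_1+\frac12r*e_{1/2}$. Hence $r*e_1\le r*e_{1/2}\le2e_{1/2}\le Ce_1$. The case $\nu=0$ is $r*r\le Cr$. By (1), $r$ is comparable to $\min\{t^{\mu-1},t^{-1-\mu}\}$, so $w\le Cr$ everywhere and $r\le Cw$ on $[1,\infty)$. This proves the last two bounds on $[1,\infty)$. On $(0,1]$ they follow from $r*w\le1$ and $r^{*\ell}\le k_{\ell\mu}$.

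(3) Since $\Phi(z)/\Phi(\gamma z)\to\gamma^d$ as $z\to\infty$, the first inequality holds for some $\gamma$ and $Z$. It persists when $\gamma$ is decreased, so $dc_2\gamma\le c_0/Z$ may be assumed. For $z\le Z$ this gives $\Phi(\gamma z)\ge e^{-dc_2\gamma z}\ge e^{-c_0z/Z}\ge e^{-c_0\min\{z,1\}}$.
\end{proof}

\section{Mild solutions with changed lower bounds and their estimates}
\subsection{The impulsive system}
Let $0\le t_0<p_0<t_1<p_1<\cdots$ with $t_i\to\infty$. Put $T_i=p_i-t_i$ and $J=\bigcup_i[t_i,p_i]$. The system with non-instantaneous impulses is
\begin{align}\label{system}
\left\{\begin{array}{ll}
{}_{t_i}D_t^{\mu,\nu}x(t)=g(t,x(t)),& t\in(t_i,p_i],\\[2pt]
x(t)=\phi_i(t,x(t),x(p_i-0)),& t\in(p_i,t_{i+1}],\\[2pt]
\lim_{t\downarrow t_{i+1}}(t-t_{i+1})^{1-\lambda}x(t)=x(t_{i+1}),& i=0,1,\ldots.
\end{array}\right.
\end{align}
A solution may start at any $\tau\in[t_j,p_j)$. Then $\tau$ replaces $t_j$ as the first lower bound, and $\lim_{t\downarrow\tau}(t-\tau)^{1-\lambda}x(t)=x_0$.

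\begin{condition}\label{c1}
The function $g:J\times\R^n\to\R^n$ is continuous, $g(t,0)=0$, and $\|g(t,x)-g(t,y)\|\le L\|x-y\|$ for all $t,x,y$.
\end{condition}
\begin{condition}\label{c2}
For $t\in(p_i,t_{i+1}]$ and $y\in\R^n$, the equation $x=\phi_i(t,x,y)$ has exactly one solution $x=\zeta_i(t,y)$. Moreover $\|\zeta_i(t,y)\|\le\beta_i\|y\|$, where $\beta_i\le\beta<\infty$.
\end{condition}

An interval $[\tau,\sigma]$ contained in some $[t_i,p_i]$ is called a \emph{flow interval}. On such an interval consider
\begin{align}\label{mild}
x(t)=x_0(t-\tau)^{\lambda-1}+\frac1{\Gamma(\mu)}\int_\tau^t(t-s)^{\mu-1}\big(g(s,x(s))+u(s)\big)ds .
\end{align}
This is the integral form of the Hilfer equation \cite{FKT} with a perturbation $u\in L^1(\tau,\sigma)$. Under Condition \ref{c1}, the $k$th Picard iterates of two functions $x,y$ differ by at most $L^k\,{}_\tau I_t^{k\mu}|x-y|$. Hence a power of the Picard map is a contraction, and \eqref{mild} has a unique solution in $L^1$. The same argument shows that $x\in L^q$ if $x_0=0$ and $u\in L^q$, and that $(t-\tau)^{1-\lambda}x(t)$ is continuous on $[\tau,\sigma]$ if $u=0$.

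As in \cite{RSZ}, solutions of \eqref{system} are understood in the mild sense. They are obtained by alternating \eqref{mild}, with $u=0$, and $x(t)=\zeta_i(t,x(p_i))$. They exist for all $t>\tau$ and are unique.

\subsection{From an integral estimate to a pointwise estimate}
\begin{definition}
Let $1\le q<\infty$. The function $g$ has finite $L^q$ gain $K$ if, on every flow interval, the solution of \eqref{mild} with $x_0=0$ satisfies $\|x\|_q\le K\|u\|_q$ for all $u\in L^q$.
\end{definition}
This property does not involve $\nu$. It is equivalent to
\begin{align}\label{test}
\|x\|_q\le K\|f-g(\cdot,x)\|_q\quad\text{for }x={}_\tau I_t^\mu f,\enspace f\in C_c^\infty(\tau,\sigma),
\end{align}
because both sides of \eqref{test} depend continuously on $f\in L^q(\tau,\sigma)$.

\begin{theorem}\label{thm:gain}
Let Condition \ref{c1} hold, and fix $\nu\in[0,1]$ and $\gamma>0$. The following are equivalent.
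\begin{enumerate}[\rm(1)]
\item $g$ has finite $L^q$ gain $K$ for some $q\in[1,\infty)$.
\item $g$ has finite $L^q$ gain for every $q\in[1,\infty)$.
\item There is $H\geq1$ such that, on every flow interval, every solution of \eqref{mild} satisfies
\begin{align}\label{pointwise}
\|x(t)\|\le H\|x_0\|e_\gamma(t-\tau)+H\int_\tau^tr_\gamma(t-s)\|u(s)\|ds\quad\text{for almost all }t.
\end{align}
\end{enumerate}
If {\rm(1)} holds, $H$ depends only on $\mu,\nu,\gamma,L,q,K$. For $u=0$, \eqref{pointwise} holds for all $t\in(\tau,\sigma]$.
\end{theorem}
\begin{proof}
Young's inequality shows that (3) implies (2), and (2) implies (1). Assume (1), and translate time so that $\tau=0$. Put $Fx=x+g(\cdot,x)$ and $M=L+1$, so that $F0=0$ and $|Fx-Fy|\le M|x-y|$. No constant below depends on the flow interval.

\underline{Step 1.} On any flow interval, if $y,f\in L^q$ and $y=r*Fy+f$, then
\begin{align}\label{step1}
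\|y\|_q\le K_1\|f\|_q,\qquad K_1=1+KM.
\end{align}
Indeed, by \eqref{voc} the function $z=y-f=r*Fy$ satisfies
\[
z=k_\mu*(Fy-z)=k_\mu*\big(g(\cdot,z)+Fy-Fz\big).
\]
Therefore $\|z\|_q\le K\|Fy-Fz\|_q\le KM\|f\|_q$.

\underline{Step 2.} The estimate \eqref{step1} is now localized. For $T\ge1$ and $j\ge0$ let $B_j=(jT,(j+1)T]\cap(0,\sigma]$. Write $[y]_q$ for the sequence $(\|y\|_{L^q(B_j)})_{j\ge0}$. Let $W_j=(1+j)^{-1-\mu}$, and let $\star$ denote convolution of sequences indexed by $j\ge0$. Splitting the sum at $j/2$ gives $W\star W\le C_WW$. Consequently, by iteration, nonnegative sequences $X,Y$ satisfy
\begin{align}\label{absorb}
X\le C'\,W\star Y+\varepsilon\,W\star X,\quad\varepsilon C_W\le\tfrac12\quad\Longrightarrow\quad X\le2C'\,W\star Y .
\end{align}
The claim is that, for a suitable $T$, all $y,f\in L^q(0,\sigma)$ with $y=r*Fy+f$ satisfy
\begin{align}\label{step2}
[y]_q\le C\,W\star[f]_q .
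\end{align}

Denote the terms of $[y]_q$ and $[f]_q$ by $y_j$ and $f_j$, with value zero for $j<0$. By Step 1, $y_0\le K_1f_0$. Let $j\ge1$, $B_j\ne\emptyset$ and $\theta\in B_{j-1}$. Apply Step 1 on $\Delta=(\theta,\sup B_j)$, moving the part of the convolution over $(0,\theta)$ into $f$. This gives
\begin{align*}
y_j\le K_1(f_{j-1}+f_j)+K_1M\Big\|\int_0^\theta r(\cdot-s)\|y(s)\|ds\Big\|_{L^q(\Delta)} .
\end{align*}
If $l\le j-3$, $s\in B_l$ and $t\in\Delta$, then $r(t-s)\le C((j-l-2)T)^{-1-\mu}$. Further, $\int_{B_l}|y|\le T^{1-1/q}y_l$, and $\Delta$ has length at most $2T$. So $B_l$ contributes at most $CT^{-\mu}W_{j-l}\,y_l$ to the last norm.

The rest of the integral is $n_\theta(t)=\int_{(j-2)T}^\theta r(t-s)\|y(s)\|ds$. Since $r$ is a probability density, Jensen's inequality gives
\begin{align*}
\int_\theta^\infty n_\theta(t)^qdt\le\int_{(j-2)T}^\theta E_\mu\big(-(\theta-s)^\mu\big)\|y(s)\|^qds .
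\end{align*}
The mean of the right side over $\theta\in B_{j-1}$ is at most
\begin{align*}
(y_{j-2}^q+y_{j-1}^q)\,\frac1T\int_0^{2T}E_\mu(-s^\mu)ds\le CT^{-\mu}(y_{j-2}+y_{j-1})^q .
\end{align*}
Choose $\theta$ at which the mean is not exceeded. Then, for all $j\geq0$,
\begin{align*}
y_j\le K_1(f_{j-1}+f_j)+CT^{-\mu/q}\,(W\star[y]_q)_j,
\end{align*}
with $C$ independent of $T$. For large $T$, \eqref{absorb} yields \eqref{step2}. This $T$ is fixed from now on.

\underline{Step 3.} Let $x,f\in L^1(0,\sigma)$ and $x=r*Fx+f$. The claim is that
\begin{align}\label{step3}
[x]_1\le C\,W\star[f]_1 .
\end{align}
Iterating $|x|\le|f|+Mr*|x|$ and using Lemma \ref{lem:kernel}(2) gives
\begin{align}\label{split}
|x|\le\varphi+\chi,\qquad\varphi=|f|+C\,r*|f|,\qquad\chi=C\,w*|x| .
\end{align}
The bounds $\int r=1$ and $r(t)\le Ct^{-1-\mu}$, and the form of $w$, show that
\begin{align}\label{blocks}
[\varphi]_1\le C\,W\star[f]_1,\qquad\sup_{B_j}\chi\le C\,(W\star[x]_1)_j .
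\end{align}
Let $y=x$ where $|x|\le2\chi$, and $y=0$ elsewhere. Then $|y|\le2\chi$, so $y$ is bounded, and $|x-y|\le2\varphi$ by \eqref{split}. Put
\begin{align*}
\tilde f=y-r*Fy=f+(y-x)-r*(Fy-Fx).
\end{align*}
The first expression and $r*w\le Cw$ give $|\tilde f|\le C\chi$. The second expression and $r*r\le Cr$ give $|\tilde f|\le C\varphi$. On each block, for $0<\delta\le1$,
\begin{align*}
\|\tilde f\|_q\le\|\tilde f\|_\infty^{1-1/q}\|\tilde f\|_1^{1/q}\le\delta\|\tilde f\|_\infty+\delta^{1-q}\|\tilde f\|_1 .
\end{align*}
Apply \eqref{step2} to $y$ and $\tilde f$. Together with \eqref{blocks} and $W\star W\le C_WW$, it gives
\begin{align*}
[x]_1\le T^{1-1/q}[y]_q+2[\varphi]_1\le C\delta\,W\star[x]_1+C\delta^{1-q}\,W\star[f]_1,
\end{align*}
with $C$ independent of $\delta$. For small $\delta$, \eqref{absorb} yields \eqref{step3}.

\underline{Step 4.} Let $B_j$ be the block containing $\sigma$. For $s\in B_l$ one has $1+\sigma-s\le2T(1+j-l)$. Hence \eqref{blocks} and \eqref{step3} give
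\begin{align*}
\chi(\sigma)\le C(W\star[f]_1)_j\le C(w*|f|)(\sigma)\le C(r*|f|)(\sigma).
\end{align*}
The same argument applies on $(0,t)$ for every $t\le\sigma$. So \eqref{split} becomes
\[
|x|\le|f|+Cr*|f| .
\]
By \eqref{voc}, a solution of \eqref{mild} satisfies $x=r*Fx+f$ with $f=\Gamma(\lambda)x_0e_1+r*u$. Parts (2) and (1) of Lemma \ref{lem:kernel} now give \eqref{pointwise}. For $u=0$ both sides are continuous on $(\tau,\sigma]$.
\end{proof}

\section{Stability Analysis}
\subsection{The exponent in the Mittag-Leffler estimate}
For a solution starting at $\tau\in[t_j,p_j)$, put $s_j=\tau$ and $s_i=t_i$ for $i>j$, and define
\begin{align*}
\Pi_\gamma(t)=\left\{\begin{array}{ll}
e_\gamma(t-s_i)\displaystyle\prod_{l=j}^{i-1}e_\gamma(p_l-s_l),& t\in(s_i,p_i],\\
\displaystyle\prod_{l=j}^{i}e_\gamma(p_l-s_l),& t\in(p_i,t_{i+1}].
\end{array}\right.
\end{align*}
\begin{definition}\label{def:ML}
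The zero solution of \eqref{system} is generalized Mittag-Leffler stable with exponent $c>0$ if there are $h,\gamma>0$ such that
\begin{align}\label{ML}
\|x(t)\|\le h\|x_0\|\,\Pi_\gamma(t)^c,\qquad t>\tau,
\end{align}
for all initial times $\tau$ and all $x_0\in\R^n$.
\end{definition}
This is \cite[Definition 4.2]{RSZ} with $c=1/a$ and $b=1$. The function $E_{\mu,\nu}$ printed there is read as $E_{\mu,\lambda}$, as in the proofs of that paper.

\begin{remark}\label{rem:exponent}
Let $\nu<1$. A solution with $x_0\ne0$ behaves like $x_0(t-\tau)^{\lambda-1}$ near $\tau$, so \eqref{ML} requires $c\ge1$. A continuously differentiable $V\geq\alpha_1\|x\|^a$ with $V(t,0)=0$ requires $a>1$. Hence the estimate with $c=1/a$ in the proof of \cite[Theorem 5.1]{RSZ} can hold only for $\nu=1$.

In the other direction, $g(t,x)=-x$ has the solutions $\Gamma(\lambda)x_0e_1(t-\tau)$ on flow intervals. If $\sup_iT_i=\infty$, they violate \eqref{ML} for every $c>1$ and every $\nu$. In this sense $c=1$ is optimal. If $\nu=1$ and the $T_i$ are bounded, a change of $c$ only amounts to a change of $\gamma$.
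\end{remark}

\subsection{Lyapunov pairs}
Let $V(t,x)$ be continuously differentiable and bounded in $t$ for each $x$. Let $\nabla V$ be its gradient in $x$, and put
\begin{align*}
\mathcal DV(t,x)=c_\mu\int_0^\infty\frac{V(t+s,x)-V(t,x)}{s^{1+\mu}}\,ds .
\end{align*}
This term replaces $\partial V/\partial t$, and it vanishes if $V$ does not depend on $t$. Unlike the Caputo fractional Dini derivative of \cite{AOH}, it looks forward in time and does not involve the lower bound.

\begin{definition}\label{def:pair}
Let $V\in C^1(\R_+\times\R^n)$, and let $N:\R^n\to\R^n$ satisfy $N(0)=0$. Then $(V,N)$ is a Lyapunov pair for $g$ if there are $a>1$, $\alpha_2,\alpha_3>0$ and $m\ge0$ such that
\begin{enumerate}[\rm(1)]
\item $0\le V(t,x)\le\alpha_2\|x\|^a$, and $V(t,x)-\frac m2\|x\|^2$ is convex in $x$;
\item $\|N(x)-N(y)\|\le m\cos(\mu\pi/2)\,\|x-y\|$ for all $x,y$;
\item $\mathcal DV(t,x)+\langle\nabla V(t,x)+N(x),g(t,x)\rangle\le-\alpha_3\|x\|^a$ for $t\in J$, $x\in\R^n$.
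\end{enumerate}
\end{definition}
For $m=0$ and $V=V(x)$, (3) is the classical inequality $\langle\nabla V,g\rangle\le-\alpha_3\|x\|^a$.

\begin{lemma}\label{lem:pair}
If Condition \ref{c1} holds and $g$ has a Lyapunov pair, then $g$ has finite $L^a$ gain $K=2^{a+1}\alpha_2/\alpha_3$.
\end{lemma}
\begin{proof}
The convex function $V_0=V-\frac m2\|x\|^2$ vanishes at $x=0$ together with its gradient, so $V_0\ge0$. If $m>0$, this forces $a=2$ and $m\le2\alpha_2$. If $m=0$, then $N=0$. For a unit vector $v$, convexity gives
\[
\|x\|\langle\nabla V(t,x),v\rangle\le V(t,x+\|x\|v)\le2^a\alpha_2\|x\|^a .
\]
Thus in both cases
\begin{align}\label{gradient}
\|\nabla V(t,x)+N(x)\|\le2^{a+1}\alpha_2\|x\|^{a-1}.
\end{align}
Let $x$ and $f=D^\mu x$ be as in \eqref{test}. Then $x$ is smooth on $(-\infty,\sigma]$.

\underline{Step 1.} For $s>0$, convexity and a shift of the variable give
\begin{align*}
\int_\tau^\sigma\langle\nabla V_0(t,x(t)),x(t)-x(t-s)\rangle dt
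&\ge\int_\tau^\sigma\big[V_0(t,x(t))-V_0(t,x(t-s))\big]dt\\
&\ge\int_\tau^\sigma\big[V_0(t,x(t))-V_0(t+s,x(t))\big]dt .
\end{align*}
The second inequality uses $V_0\ge0$, $V_0(t,0)=0$, and $x=0$ to the left of $\tau$. The first and last integrands are $O(\min\{s,1\})$, uniformly in $t$. Integrate against $c_\mu s^{-1-\mu}ds$. By \eqref{marchaud} and $\mathcal DV_0=\mathcal DV$,
\begin{align}\label{convexpart}
\int_\tau^\sigma\big[\mathcal DV(t,x(t))+\langle\nabla V_0(t,x(t)),f(t)\rangle\big]dt\ge0 .
\end{align}

\underline{Step 2.} Let $y=x$ on $[\tau,\sigma]$ and $y=0$ elsewhere on $\R$, and let $z=N(y)$. Both functions have compact support and bounded variation. So their unitary Fourier transforms are $O((1+|\xi|)^{-1})$. By Plancherel's theorem,
\begin{align*}
S(y)^2:=\int_\R|\xi|^\mu\|\hat y(\xi)\|^2d\xi=C_\mu\iint_{\R^2}\frac{\|y(t)-y(s)\|^2}{|t-s|^{1+\mu}}\,ds\,dt<\infty,
\end{align*}
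and likewise for $z$. The double integral and Definition \ref{def:pair}(2) show that $S(z)\le m\cos(\mu\pi/2)S(y)$. Since $my+z$ vanishes outside $[\tau,\sigma]$, formula \eqref{marchaud} gives
\begin{align*}
\int_\tau^\sigma\langle mx+N(x),f\rangle dt
&=c_\mu\int_0^\infty\!\!\int_\R\langle my(t)+z(t),y(t)-y(t-s)\rangle\,dt\,\frac{ds}{s^{1+\mu}}\\
&=\Re\int_\R\langle(\ii\xi)^\mu\hat y,m\hat y+\hat z\rangle\,d\xi\\
&\ge m\cos(\mu\pi/2)S(y)^2-S(y)S(z)\ge0 .
\end{align*}
The interchange of integrals is justified by $\int_0^\infty|1-e^{-\ii\xi s}|s^{-1-\mu}ds=C|\xi|^\mu$.

\underline{Step 3.} Add the last inequality to \eqref{convexpart} and write $f=g(\cdot,x)+u$. By Definition \ref{def:pair}(3), \eqref{gradient} and H\"older's inequality,
\begin{align*}
0\le-\alpha_3\|x\|_a^a+2^{a+1}\alpha_2\|x\|_a^{a-1}\|u\|_a .
\end{align*}
This proves \eqref{test}.
\end{proof}

\subsection{Linear systems}
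The next lemma is needed for Lyapunov functions that are not convex. Its proof supplies a substitute for the semigroup property.

\begin{lemma}\label{lem:linear}
Let $g(t,x)=A(t)x$ satisfy Condition \ref{c1}. Let $X(t,\tau)x_0$ be the solution of \eqref{mild} for $\nu=1$ and $u=0$. Suppose that $\|X(t,\tau)\|\le\eta(t-\tau)$ on all flow intervals, where $\eta$ is continuous on $\R_+$ and tends to $0$ at infinity. Then $g$ has finite $L^1$ gain.
\end{lemma}
\begin{proof}
For $s,\rho>0$ put $Q(s,\rho)=\frac{\sin\pi\mu}{\pi}s^\mu\rho^{1-\mu}(s+\rho)^{-2}$. Then
\begin{align}\label{beta}
\int_0^\infty Q(s,\rho)d\rho=1-\mu,\qquad\int_0^sk_{1-\mu}(s-v)Q(v,\rho)dv=\frac{c_\mu s}{(s+\rho)^{1+\mu}} .
\end{align}
The first integral reduces to the beta integral $B(2-\mu,\mu)$. The second reduces to $B(1+\mu,1-\mu)$ in the variable $v(s+\rho)/(s(v+\rho))$.

Let $x,f$ be as in \eqref{test}, and let $u=f-Ax$. Fix $\theta\in[\tau,\sigma)$ and put $y(t)=\max\{t-\theta,0\}\,x(t)$. For $t>\theta$, \eqref{marchaud} gives
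\begin{align*}
D^\mu y(t)-(t-\theta)f(t)=\mu\,{}_\theta I_t^{1-\mu}x(t)+c_\mu\int_0^\infty\frac{(t-\theta)\,x(\theta-\rho)}{(t-\theta+\rho)^{1+\mu}}d\rho .
\end{align*}
By \eqref{beta}, the right side is ${}_\theta I_t^{1-\mu}z(t)$ for the bounded function
\begin{align*}
z(\theta+s)=\mu x(\theta+s)+\int_0^\infty Q(s,\rho)x(\theta-\rho)d\rho .
\end{align*}
Hence $y={}_\theta I_t^\mu\big(Ay+(\cdot-\theta)u\big)+\int_\theta^tz$. By Fubini's theorem, $y_1(t)=\int_\theta^tX(t,s)z(s)ds$ solves the same equation without the term in $u$. Iteration then gives
\[
\|y(t)-y_1(t)\|\le(t-\theta)\int_\theta^tG(t-s)\|u(s)\|ds,
\]
where $G=\sum_{l\ge1}L^{l-1}k_{l\mu}$ is locally integrable.

Choose $T$ with $\frac1T\int_0^T\eta\le\frac12$. For $\tau+T\le t\le\sigma$, the choice $\theta=t-T$ yields
\begin{align*}
\|x(t)\|\le{}&\frac1T\int_0^T\eta(T-s)\Big[\mu\|x(t-T+s)\|+\int_0^\infty Q(s,\rho)\|x(t-T-\rho)\|d\rho\Big]ds\\
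&+\int_0^TG(s)\|u(t-s)\|ds .
\end{align*}
For $t<\tau+T$ the last term alone is a bound, since $|x|\le G*|u|$. Integration over $(\tau,\sigma)$ and \eqref{beta} give $\|x\|_1\le\frac12\|x\|_1+\|u\|_1\int_0^TG$. This proves \eqref{test}.
\end{proof}

\section{Mittag-Leffler Stability with Non-Instantaneous Impulses}
Let $P_i(y)$ be the value at $t_{i+1}$ of the solution of \eqref{system} with $\tau=t_i$ and $x_0=y$. The following is the main theorem.

\begin{theorem}\label{thm:main}
Let Conditions \ref{c1} and \ref{c2} hold, and let $0\le\nu\le1$. Suppose that $g$ has a Lyapunov pair, and put $q=a$, $K=2^{a+1}\alpha_2/\alpha_3$. More generally, it suffices that $g$ has finite $L^q$ gain $K$ for some $q\in[1,\infty)$.
\begin{enumerate}[\rm(1)]
\item For every $\gamma>0$ there is $H$, depending only on $\mu,\nu,\gamma,L,q,K$, such that every solution starting at $\tau\in[t_j,p_j)$ satisfies
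\begin{align*}
\|x(t)\|\le H\|x_0\|\,\Pi_\gamma(t)\prod_{l=j}^{i-1}(H\beta_l),\qquad t\in(s_i,p_i],\enspace i\geq j.
\end{align*}
On $(p_i,t_{i+1}]$ the same bound holds with the additional factor $\beta_i$. In particular, if the products of the $H\beta_l$ are bounded uniformly in $i$ and $j$, the zero solution is generalized Mittag-Leffler stable with exponent $1$.
\item There is $T_*$, depending only on $\mu,\nu,L,q,K,\beta$, such that the zero solution is generalized Mittag-Leffler stable with exponent $1$ whenever $T_i\ge T_*$ for all $i$. The constants $h,\gamma$ depend only on the same data, and $e_\gamma(T_i)\le\frac12$ for all $i$.
\item For arbitrary $T_i$, the zero solution is generalized Mittag-Leffler stable with exponent $1$ if and only if there are $C_0,c_0>0$ and functions $U_i$ with $\|y\|\le U_i(y)\le C_0\|y\|$ and
\begin{align}\label{return}
U_{i+1}(P_i(y))\le\frac{T_i^{\lambda-1}}{\Gamma(\lambda)}\,e^{-c_0\min\{T_i^\mu,1\}}\,U_i(y),\qquad i\ge0,\enspace y\in\R^n .
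\end{align}
\end{enumerate}
\end{theorem}
On a long interval, \eqref{return} asks only for a fixed contraction relative to $k_\lambda(T_i)$. The further decay $T_i^{-d\mu}$ contained in \eqref{ML} is supplied by the theorem.
\begin{proof}
By Lemma \ref{lem:pair} and Theorem \ref{thm:gain}, for each $\gamma>0$ the unperturbed solutions on flow intervals satisfy
\begin{align}\label{one}
\|x(t)\|\le H_\gamma\|x_0\|e_\gamma(t-\tau).
\end{align}

\underline{Step 1.} Applying \eqref{one} and Condition \ref{c2} alternately proves (1). It also shows that
\begin{align}\label{Pi}
\|P_i(y)\|\le\beta H_1\,k_\lambda(T_i)\Phi(T_i^\mu)\|y\| .
\end{align}

\underline{Step 2.} Suppose that $\|y\|\le U_i(y)\le C_0\|y\|$ and that, for some $\gamma>0$,
\begin{align}\label{strong}
U_{i+1}(P_i(y))\le e_\gamma(T_i)U_i(y).
\end{align}
By \eqref{one}, $\|x(t_{j+1})\|\le\beta H_\gamma\|x_0\|e_\gamma(p_j-\tau)$. By \eqref{strong}, for $i>j$,
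\[
\|x(t_i)\|\le C_0\|x(t_{j+1})\|\prod_{l=j+1}^{i-1}e_\gamma(T_l).
\]
One more use of \eqref{one} and Condition \ref{c2} gives \eqref{ML} with $c=1$ and $h=C_0H_\gamma^2\max\{1,\beta\}^2$.

\underline{Step 3.} For (2), apply Lemma \ref{lem:kernel}(3) with $C_1=1+\beta H_1$ and $c_0=1$. Take $T_*\ge Z^{1/\mu}$ so large that $e_\gamma(T_*)\le\frac12$. Then \eqref{Pi} gives \eqref{strong} with $U_i(y)=\|y\|$, and Step 2 applies.

\underline{Step 4.} Assume \eqref{return}, and apply Lemma \ref{lem:kernel}(3) with this $c_0$ and $C_1=1+C_0\beta H_1$. If $T_i^\mu\le Z$, then \eqref{strong} follows from \eqref{return}. If $T_i^\mu\ge Z$, it follows from \eqref{Pi}. By Step 2, \eqref{return} is sufficient.

Conversely, let \eqref{ML} hold with $c=1$. The usual converse construction
\begin{align*}
U_j(y)=\sup_{i\ge j}\frac{\|P_{i-1}\circ\cdots\circ P_j(y)\|}{\prod_{l=j}^{i-1}e_\gamma(T_l)},
\end{align*}
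in which the term $i=j$ is $\|y\|$, gives $\|y\|\le U_j(y)\le\max\{1,h\}\|y\|$ and \eqref{strong}. By Lemma \ref{lem:kernel}(1), \eqref{strong} implies \eqref{return}.
\end{proof}

The next theorem starts from the hypotheses of \cite[Theorem 5.1]{RSZ} in the Caputo case. The constant $\alpha_3$ carries a minus sign, as in \cite[Lemma 4.1]{RSZ}. The parameter $b$ there equals $1$, since $\alpha_1\|x\|^a\le\alpha_2\|x\|^{ab}$ is required on all of $\R^n$. Assumption (iii) below follows from the impulse condition of that theorem.

\begin{theorem}\label{thm:caputo}
Let $\nu=1$, and let Conditions \ref{c1} and \ref{c2} hold. Suppose that $V\in C^1(\R_+\times\R^n)$ and positive constants $a,\alpha_1,\alpha_2,\alpha_3$ satisfy
\begin{enumerate}[\rm(i)]
\item $\alpha_1\|x\|^a\le V(t,x)\le\alpha_2\|x\|^a$;
\item ${}_\tau D_t^{\mu,1}V(t,x(t))\le-\alpha_3\|x(t)\|^a$ for every unperturbed solution on a flow interval, in the sense that $V(t,x(t))=V(\tau,x_0)+{}_\tau I_t^\mu v$ with an integrable $v\le-\alpha_3|x|^a$;
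\item $V(t,\zeta_i(t,y))\le V(p_i,y)$ for $t\in(p_i,t_{i+1}]$ and $y\in\R^n$.
\end{enumerate}
Then the following statements hold.
\begin{enumerate}[\rm(1)]
\item If $g$ is linear in $x$, or if $V$ is convex and independent of $t$, the zero solution is generalized Mittag-Leffler stable with exponent $1$.
\item If $g(t,x)=A(t)x+o(\|x\|)$ as $x\to0$, uniformly in $t\in J$, then for every $R>0$ there are $h,\gamma>0$ such that \eqref{ML} holds with $c=1$ for all $\tau$ and all $\|x_0\|\le R$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\omega=\alpha_3/\alpha_2$. Since $v+\omega V\le0$, formula \eqref{voc} gives the classical estimate
\begin{align}\label{classical}
V(t,x(t))\le V(\tau,x_0)\Phi(\omega(t-\tau)^\mu).
\end{align}
Hence $\|x(t)\|\le\eta(t-\tau)\|x_0\|$, where $\eta(s)=(\alpha_2\Phi(\omega s^\mu)/\alpha_1)^{1/a}$. By (iii), \eqref{classical} and Lemma \ref{lem:kernel}(1), the functions $U_i=(V(t_i,\cdot)/\alpha_1)^{1/a}$ satisfy \eqref{return}.

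\underline{Step 1.} If $g$ is linear, it has finite gain by Lemma \ref{lem:linear}, and Theorem \ref{thm:main}(3) applies. For any $g$,
\[
x(t)=x_0+g(\tau,x_0)k_{1+\mu}(t-\tau)+o((t-\tau)^\mu).
\]
Divide the inequality $V(t,x(t))-V(\tau,x_0)\le-\alpha_3\,{}_\tau I_t^\mu|x|^a$ by $k_{1+\mu}(t-\tau)$ and let $t\downarrow\tau$. This gives
\begin{align}\label{frozen}
\langle\nabla V(\tau,x_0),g(\tau,x_0)\rangle\le-\alpha_3\|x_0\|^a
\end{align}
for $\tau\in[t_i,p_i)$, and by continuity on $J$. Also $a>1$ by Remark \ref{rem:exponent}. So if $V=V(x)$ is convex, $(V,0)$ is a Lyapunov pair, and Theorem \ref{thm:main}(3) applies again.

\underline{Step 2.} In case (2), $A$ is continuous and $\|A\|\le L$. By Gronwall's inequality, the solution with initial value $\varepsilon x_0$, divided by $\varepsilon$, tends to $X(t,\tau)x_0$ as $\varepsilon\downarrow0$. So $\|X(t,\tau)\|\le\eta(t-\tau)$. By Lemma \ref{lem:linear} and Theorem \ref{thm:gain}, the linear system satisfies \eqref{pointwise} with $\gamma=1$ and some $H$.

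Let $x$ solve the nonlinear equation on a flow interval, with $\|x_0\|\le\eta(0)R$. It solves the linear one with $u=g(\cdot,x)-Ax$. Let $C$ be as in Lemma \ref{lem:kernel}(2), and put $\varepsilon=1/(2HC)$. Since $\eta\to0$, there is $T=T(R)$ with $\|u(t)\|\le\varepsilon\|x(t)\|$ for $t-\tau\ge T$. For $t-\tau\le T$ one has $\|u(t)\|\le2L\eta(0)\|x_0\|$. Hence
\[
\|u(t)\|\le\varepsilon\|x(t)\|+C_R\|x_0\|e_1(t-\tau).
\]
By \eqref{pointwise} and $r*e_1\le Ce_1$, the finite number $Y=\max_{[\tau,\sigma]}\|x(t)\|/e_1(t-\tau)$ satisfies $Y\le H(1+CC_R)\|x_0\|+\frac12Y$. Thus \eqref{one} holds for $\|x_0\|\le\eta(0)R$, with a constant depending on $R$.

If a solution of \eqref{system} starts with $\|x_0\|\le R$, then (iii) and \eqref{classical} give $\|x(t_i)\|\le\eta(0)R$ at all later $t_i$. The sufficiency proof of Theorem \ref{thm:main}(3) uses \eqref{one} only at these initial values, so it proves (2).
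\end{proof}

For homogeneous Lyapunov functions, such as quadratic forms, the constants can be found exactly. The following is the Hilfer impulsive counterpart of the norm estimates in \cite{VZ,Khalid}.

\begin{proposition}\label{prop:hom}
Let Conditions \ref{c1} and \ref{c2} hold. Let $V\in C^1(\R^n)$ be convex, positive for $x\ne0$, and positively homogeneous of degree $a>1$. Suppose that $\langle\nabla V,g\rangle\le-a\gamma V$ with $\gamma>0$, and that $V(\zeta_i(t,y))\le b_i^aV(y)$ with $b_i\geq0$. Then $\varrho=V^{1/a}$ satisfies
\begin{align*}
\varrho(x(t))\le\Gamma(\lambda)\varrho(x_0)\,\Pi_\gamma(t)\prod_{l=j}^{i-1}\big(\Gamma(\lambda)b_l\big),\qquad t\in(s_i,p_i].
\end{align*}
Equality holds for $g=-\gamma x$ and $\zeta_i(t,y)=b_iy$.
\end{proposition}
\begin{proof}
The function $\varrho$ is sublinear, $\langle\nabla\varrho,g\rangle\le-\gamma\varrho$ for $x\neq0$, and $\nabla\varrho$ is uniformly continuous near the unit sphere. Let $0<\gamma'<\gamma$. Since $\|g(t,x)\|\le L\|x\|$, for large $\omega>\gamma$ it follows that
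\[
\varrho(\omega x+g(t,x))\le(\omega-\gamma')\varrho(x)\quad\text{for all }t,x .
\]
On a flow interval, translated so that $\tau=0$, \eqref{voc} gives
\[
\varrho(x)\le\Gamma(\lambda)\varrho(x_0)e_\omega+(\omega-\gamma')\,r_\omega*\varrho(x).
\]
The function $\Gamma(\lambda)\varrho(x_0)e_{\gamma'}$ satisfies the corresponding equation. So the positive part $\delta$ of $\varrho(x)-\Gamma(\lambda)\varrho(x_0)e_{\gamma'}$ obeys $\|\delta\|_1\le(1-\gamma'/\omega)\|\delta\|_1$, and it vanishes. Let $\gamma'\uparrow\gamma$ and multiply over the intervals. The equality case follows from \eqref{voc} with $\omega=\gamma$.
\end{proof}
In particular, $\Gamma(\lambda)b_i\le1$ for all $i$ gives stability with exponent $1$ and the same $\gamma$, with no dwell time. The equality case shows that the factor $\Gamma(\lambda)$ cannot be lowered.

The next proposition shows that Definition \ref{def:pair} loses nothing for constant matrices.

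\begin{proposition}\label{prop:sharp}
Let $\sup_iT_i=\infty$.
\begin{enumerate}[\rm(1)]
\item For a constant matrix $A$, the function $g=Ax$ has a Lyapunov pair with respect to some inner product if and only if every eigenvalue $z$ of $A$ satisfies $z\ne0$ and $|\arg z|>\mu\pi/2$.
\item Theorem \ref{thm:main} fails, for $n=2$ and every $\nu$, if $\cos(\mu\pi/2)$ in Definition \ref{def:pair} is replaced by a larger number $\kappa$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) If a pair exists, \eqref{one} with $\nu=1$ gives $E_\mu(At^\mu)\to0$. By Matignon's theorem \cite{Mat}, this is equivalent to the eigenvalue condition.

Conversely, let $\varepsilon>0$. In a suitably scaled real Jordan basis, declared orthonormal, $A=A_0+A_1$ with $\|A_1\|\le\varepsilon$. Here $A_0$ is block diagonal, and its $k$th block is multiplication by an eigenvalue $z_k$ on $\R$ or on $\R^2=\mathbb C$. Take $V=\frac12\|x\|^2$ and $m=1$. Let $N$ act on the $k$th block as multiplication by $-\cos(\mu\pi/2)z_k/|z_k|$. Then
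\begin{align*}
\langle x+Nx,Ax\rangle\le\max_k\big(\Re z_k-|z_k|\cos(\mu\pi/2)\big)\|x\|^2+2\varepsilon\|x\|^2 .
\end{align*}
The maximum is negative, so a small $\varepsilon$ gives a Lyapunov pair.

(2) Choose $0<\theta<\mu\pi/2$ with $\cos\theta<\kappa$. On $\mathbb C$ put $g=e^{\ii\theta}x$, $V=\frac12\|x\|^2$ and $N=-\kappa e^{\ii\theta}x$. Then $\langle x+N,g\rangle=(\cos\theta-\kappa)\|x\|^2$. However, the solutions $\Gamma(\lambda)t^{\lambda-1}E_{\mu,\lambda}(e^{\ii\theta}t^\mu)x_0$ with $x_0\neq0$ grow exponentially \cite[Theorem 1.3]{Pod}.
\end{proof}

Two examples illustrate the terms $N$ and $\mathcal DV$.

\begin{example}
Let $\mu=\frac12$, $\R^2=\mathbb C$, $B\ge0$ and
\begin{align*}
g(t,x)=\big(1+\ii\,b(t,x)\big)x,\qquad b(t,x)=2+\frac{B\sin^2t}{1+\|x\|^2}.
\end{align*}
Condition \ref{c1} holds. Take $V=\frac12\|x\|^2$ and $N(x)=-\frac{1+\ii}2x$, whose Lipschitz constant is $\cos(\pi/4)$. Then
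\[
\langle x+N(x),g\rangle=\tfrac12(1-b)\|x\|^2\le-\tfrac12\|x\|^2 ,
\]
so Theorem \ref{thm:main} applies for all $B$ and $\nu$.

On the other hand $\langle x,g\rangle=\|x\|^2$, so all nonzero solutions of $x'=g(\tau,x)$ grow like $e^t$. By \eqref{frozen}, no function satisfies (i) and (ii) of Theorem \ref{thm:caputo}. Moreover, let $\nu=1$, $\zeta_i(t,y)=y$ and $T_i=T$. Then, uniformly in $i$ and $y$,
\[
\|P_i(y)\|^2=\big(1+2T^\mu/\Gamma(1+\mu)+O(T^{2\mu})\big)\|y\|^2 .
\]
The system is therefore unstable for small $T$, and the dwell time in Theorem \ref{thm:main}(2) cannot be omitted.
\end{example}

\begin{example}
Let $g$ satisfy Condition \ref{c1} and $\langle x,g(t,x)\rangle\le(-1+B\cos\Omega t)\|x\|^2$, where $B>0$ and $\Omega^\mu>2B(1+B)$. For $B>1$ the coefficient changes sign. Take $N=0$ and $V=(1+v(t))\|x\|^2$ with $v(t)=2B\,\Re\big((-\ii\Omega)^{-\mu}e^{\ii\Omega t}\big)$. Then $|v|\le2B\Omega^{-\mu}<1$ and $\mathcal Dv=-2B\cos\Omega t$. Hence
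\begin{align*}
\mathcal DV+\langle\nabla V,g\rangle\le\big(-2+4B(1+B)\Omega^{-\mu}\big)\|x\|^2,
\end{align*}
and $(V,0)$ is a Lyapunov pair.
\end{example}

\section{Mittag-Leffler Stability with Instantaneous Impulses}
Let $0\le t_0<t_1<\cdots$ with $t_i\to\infty$, and consider
\begin{align}\label{instant}
\left\{\begin{array}{ll}
{}_{t_i}D_t^{\mu,\nu}x(t)=g(t,x(t)),& t\in(t_i,t_{i+1}),\enspace i\geq0,\\[2pt]
\lim_{t\downarrow t_i}(t-t_i)^{1-\lambda}x(t)=x(t_i)=\psi_i(t_i,x(t_i-0)),& i\ge1.
\end{array}\right.
\end{align}
\begin{condition}\label{c3}
For all $i\geq0$ and $y\in\R^n$, $\|\psi_{i+1}(t_{i+1},y)\|\le\beta_i\|y\|$, where $\beta_i\le\beta<\infty$.
\end{condition}
Put $p_i=t_{i+1}$ and $\zeta_i(t_{i+1},y)=\psi_{i+1}(t_{i+1},y)$. In the definitions and statements above, replace $(s_i,p_i]$ by $(s_i,t_{i+1})$, and $(p_i,t_{i+1}]$ by the point $t_{i+1}$.

\begin{theorem}
With these conventions, and with Condition \ref{c3} in place of Condition \ref{c2}, Theorems \ref{thm:main} and \ref{thm:caputo} and Proposition \ref{prop:hom} hold for \eqref{instant}.
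\end{theorem}
\begin{proof}
Theorem \ref{thm:gain} and Lemmas \ref{lem:pair} and \ref{lem:linear} concern one flow interval at a time, so they are unchanged. Their estimates at the right end point now bound $x(t_{i+1}-0)$. In Section 5 an impulse enters only through the inequalities assumed for $\zeta_i$, and its duration is never used. The same proofs therefore apply, with $x(p_i)$ read as $x(t_{i+1}-0)$.
\end{proof}

\section{Concluding remarks}
For globally Lipschitz systems, the Mittag-Leffler estimate with perturbations between impulses is equivalent to one integral inequality, which does not depend on the type of the derivative. The Lyapunov function is thus evaluated only on smooth test functions, and never on the singular Hilfer solutions. This is what allows the exponent $1$, every type $\nu$, and the field $N$. The existence of a Lyapunov pair has been shown to be necessary only for constant matrices. It is not settled here whether Theorem \ref{thm:caputo} holds without the additional assumptions in its parts (1) and (2). Right-hand sides of superlinear growth, and systems with delay, are natural subjects for further study.

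\end{document}
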